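\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{mathtools,amssymb,dsfont}
\usepackage[sort,compress]{cite}
\usepackage{algorithm,algpseudocode}

\newcommand\reals{\mathds{R}}
\newcommand\EXP{\mathds{E}}
\newcommand\PR{\mathds{P}}
\newcommand\IND{\mathds{1}}
\newcommand\F{\mathcal F}
\newcommand\Ball{\mathcal B}
\newcommand\Reg{\mathcal R}
\newcommand\Loss{\mathcal L}
\newcommand\Dev{\mathcal E}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{How many posterior samples does Thompson sampling need to control an unknown linear system?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thompson sampling with dynamic episodes controls an unknown linear system with quadratic cost at Bayesian regret $\tilde{\mathcal O}(\sqrt T)$, and it draws $\Omega(\sqrt T)$ posterior samples to do so. We ask how many samples are needed when the horizon $T$ is known. Under the assumptions of Gagrani et al., three samples give regret $\mathcal O(\sqrt T)$, with no logarithmic factor, whenever the number $n$ of states exceeds the number $m$ of inputs by at least two. For $n\ge2$, arbitrary $m$, and a small ball of models around a generic system, we determine the best regret attainable with any fixed number $k$ of samples. Its order is $T$, $T^{2/3}$, $\sqrt{T\log T}$ or $\sqrt T$, according as $(k-2)n-m$ is negative, zero, one or larger. The lower bounds hold for every rule for ending the episodes.
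\end{abstract}

\section{Introduction}

An unknown linear system with quadratic cost can be controlled with regret $\tilde{\mathcal O}(\sqrt T)$ by optimism~\cite{abbasi,bartos}, by certainty equivalence with injected noise~\cite{mania,simchowitz,wang}, or by Thompson sampling~\cite{ouyang,gagrani,abeille,kargin,faradonbeh}. The order $\sqrt T$ is unavoidable when both system matrices are unknown~\cite{simchowitz,ziemann,liu}. Thompson sampling injects no noise. It works in episodes, and in each one it applies the optimal gain of a model drawn from the posterior. Every episode therefore requires a posterior sample, the solution of a Riccati equation, and a switch of the controller.

Gagrani et al.~\cite{gagrani} keep these switches from destabilizing the system by adding a minimum episode length to the algorithm TSDE (Thompson sampling with dynamic episodes) of~\cite{ouyang}. They retain two rules that limit the episode length from above. One of them lets the length grow by at most one per episode, which forces $\Omega(\sqrt T)$ samples. We ask what happens when only the minimum length is kept. How long can the episodes be, and how few samples are enough?

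The algorithms in~\cite{abeille,kargin} resample more often than TSDE. The most economical version that we know of is that of Faradonbeh et al.~\cite{faradonbeh}, which has almost sure regret $\tilde{\mathcal O}(\sqrt T)$ with $\mathcal O(\log T)$ samples. Batched Thompson sampling has also been studied for bandits~\cite{kalkanli}, where any minimax optimal algorithm needs $\Omega(\log\log T)$ batches~\cite{gao}.

We show that in linear quadratic control the number of samples need not grow with $T$. With $n\ge2$ states, $m$ inputs and a small ball of models, exactly $2+\lceil(m+2)/n\rceil$ samples are necessary and sufficient for Bayesian regret $\mathcal O(\sqrt T)$. We also find the optimal order of the regret for every smaller number. When $n\ge m+2$, the answer is three and no restriction to a small ball is needed.

Two earlier ideas enter the result. The schedule has the explore-then-commit form, whose balance of costs is familiar from certainty equivalence with injected noise~\cite{mania}. Identification by switching among $1+\lceil m/n\rceil$ feedback laws goes back to~\cite{soderstrom}, and is carried out with independent random gains in~\cite{stabilization}. Here the gains cannot be designed. They are dependent posterior draws, and the regret is governed by the probability that they are almost insufficient for identification. Our main work is to find the order of that probability and to show that no stopping rule can compensate for it.

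\section{Model and problem formulation}

The model is that of~\cite{ouyang,gagrani}. The state $x_t\in\reals^n$ and the input $u_t\in\reals^m$ satisfy
\[
 x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,
\]
where the $w_t$ are independent $\mathcal N(0,I)$ vectors. A noise covariance $\sigma_w^2I$ only multiplies the regret by $\sigma_w^2$. The cost at time $t$ is $x_t^\top Qx_t+u_t^\top Ru_t$, with $Q,R\succ0$. We write $d=n+m$, $\theta^\top=[A,B]$ and $z_t^\top=[x_t^\top,u_t^\top]$.

For stabilizable $\theta$, let $S=S(\theta)$ be the stabilizing solution of the Riccati equation, and put $H=R+B^\top SB$. The optimal gain is $G=G(\theta)=-H^{-1}B^\top SA$, and the optimal average cost is $J(\theta)=\operatorname{Tr}S$. The matrix $L=A+BG$ is stable. With $Y=SL$, we have
\begin{equation}\label{eq:riccati}
 RG+B^\top Y=0,\qquad S=Q+G^\top RG+L^\top SL.
\end{equation}
All these matrices are smooth functions on the open set of stabilizable parameters. We also write
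\[
 N(\theta)=\begin{bmatrix}I\\ G(\theta)\end{bmatrix}\in\reals^{d\times n}.
\]

The true parameter $\theta$ is random and independent of the noise. The Bayesian regret of a policy $\pi$ is
\[
 \Reg(T;\pi)=\EXP^\pi\Bigl[\sum_{t=1}^T(x_t^\top Qx_t+u_t^\top Ru_t)-TJ(\theta)\Bigr].
\]

For an $a\times b$ matrix $M$, let $\sigma(M)$ be the smallest of its $\min(a,b)$ singular values. Positive constants $c,C$ may change from line to line. They may depend on the dimensions, the costs, the prior and the number of episodes, but not on $T$ or on the rule for ending episodes.

\section{Thompson sampling with a fixed number of episodes}

We use the two assumptions of~\cite{gagrani}, for a compact uncertainty set $\Omega_1\subset\reals^{d\times n}$ with nonempty interior.

\begin{assumption}\label{ass:prior}
The prior $\mu_1$ is obtained by conditioning on $\Omega_1$ a Gaussian law with mean $\hat\theta_1$, independent columns, and column covariance $\Sigma_1\succ0$.
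\end{assumption}

\begin{assumption}\label{ass:stable}
All parameters in $\Omega_1$ are stabilizable. There are $\alpha\ge1$ and $\delta\in(0,1)$ such that $\|(A_\phi+B_\phi G(\phi'))^t\|\le\alpha\delta^t$ for all $\phi,\phi'\in\Omega_1$ and $t\ge1$.
\end{assumption}

Both assumptions are in force throughout. The posterior after observing $x_t$ is
\begin{equation}\label{eq:posterior}
 \mu_t(d\phi)\propto\exp\Bigl(-\frac12\sum_{i<t}\|x_{i+1}-\phi^\top z_i\|^2\Bigr)\mu_1(d\phi).
\end{equation}
This is again a Gaussian law conditioned on $\Omega_1$, with parameters
\begin{align*}
 \Sigma_t^{-1}&=\Sigma_1^{-1}+\sum_{i<t}z_iz_i^\top,\\
 \hat\theta_t&=\Sigma_t\Bigl(\Sigma_1^{-1}\hat\theta_1+\sum_{i<t}z_ix_{i+1}^\top\Bigr).
\end{align*}

\subsection{Schedules and the algorithm}

A \emph{$k$-sample schedule} consists of stopping times
\[
 1=t_1\le t_2\le\dots\le t_k\le t_{k+1}=T+1 .
\]
At time $t_j$, $j\le k$, the controller draws $\bar\theta_j\sim\mu_{t_j}$. It applies $u_t=G(\bar\theta_j)x_t$ for $t_j\le t<t_{j+1}$. The decision to end an episode may use $T$, the states observed so far, the samples drawn so far, and independent randomization. Episodes may be empty, so a sample can be inspected and discarded. Let $\Reg_k(T)$ be the infimum of the regret over all $k$-sample schedules.

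The upper bounds use only the schedule $\pi_{k,\tau}$ of Algorithm~\ref{alg}. Its first $k-1$ episodes have length $\tau$.

\begin{algorithm}[t]
\caption{The schedule $\pi_{k,\tau}$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} $\mu_1$, $k$, $\tau$; set $j\gets0$
\For{$t=1,\dots,T$}
 \State observe $x_t$ and form $\mu_t$ by~\eqref{eq:posterior}
 \If{$j<k$ and $t=1+j\tau$}
  \State $j\gets j+1$; draw $\bar\theta_j\sim\mu_t$
 \EndIf
 \State apply $u_t=G(\bar\theta_j)x_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{A regularity condition and the choice of episode length}

Put $N_j=N(\bar\theta_j)$. Episode $j$ gives information only about the closed loop matrix $\theta^\top N_j$. So $\theta$ can be identified before the last draw only if $[N_1,\dots,N_{k-1}]$ has rank $d$. Define
\begin{equation}\label{eq:nu}
 \nu=(k-1)n-d+1=(k-2)n-m+1 .
\end{equation}
If $\nu\le0$, rank $d$ is impossible. Otherwise, $\nu$ is the codimension of the rank-deficient matrices of this size. Both the episode length and the regret will be of order
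\[
 \psi_\nu(T)=\begin{cases}
 T,&\nu\le0,\\
 T^{2/3},&\nu=1,\\
 \sqrt{T\log T},&\nu=2,\\
 \sqrt T,&\nu\ge3 .
 \end{cases}
\]

The next condition says that a change of the model that is invisible under one of the gains produces a comparable change of the optimal gain.

\begin{definition}\label{def:regular}
A closed Frobenius ball of stabilizable parameters is \emph{regular} if there is $\kappa\ge1$ with the following property. Let $U$ have orthonormal columns and satisfy $U^\top N(\phi')=0$ for some $\phi'$ in the ball. Then, whenever $\phi$ and $\phi+U\Delta$ lie in the ball,
\begin{multline}\label{eq:regular}
 \kappa^{-1}\|\Delta\|_F\le\|U^\top N(\phi+U\Delta)-U^\top N(\phi)\|_F\\
 \le\kappa\|\Delta\|_F .
\end{multline}
\end{definition}

\begin{lemma}\label{lem:regular}
Let $\theta_\circ$ be stabilizable, with a nonsingular state matrix. Every sufficiently small ball centered at $\theta_\circ$ is regular and satisfies Assumption~\ref{ass:stable}.
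\end{lemma}

The proof is in Appendix~\ref{app:regular}. The underlying effect is the one studied by Polderman~\cite{polderman}, and the derivative that we compute also appears in~\cite{simchowitz}.

\subsection{Regret bounds}

\begin{theorem}\label{thm:upper}
Let $n\ge2$, and suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $n\ge m+2$;
\item[(b)] $\Omega_1$ is convex and $k=3$;
\item[(c)] $\Omega_1$ is a regular ball.
\end{enumerate}
Then, for $T\ge2$ and $\tau=\lceil\psi_\nu(T)\rceil$,
\[
 \Reg(T;\pi_{k,\tau})\le C\psi_\nu(T).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $n\ge2$. For every $m$, every $k$ and all sufficiently large $T$,
\[
 \Reg_k(T)\ge c\,\psi_\nu(T).
\]
\end{theorem}

\begin{corollary}
Let $n\ge2$. In each case of Theorem~\ref{thm:upper}, $\Reg_k(T)=\Theta(\psi_\nu(T))$. In cases (a) and (c), $\Reg_k(T)=\mathcal O(\sqrt T)$ if and only if
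\[
 k\ge2+\Bigl\lceil\frac{m+2}{n}\Bigr\rceil .
\]
\end{corollary}

The smallest $k$ with sublinear regret on a regular ball is therefore $2+\lceil m/n\rceil$. At this $k$, the rate depends on $m$ modulo $n$. It is $T^{2/3}$ if $n$ divides $m$, it is $\sqrt{T\log T}$ if $n$ divides $m+1$, and it is $\sqrt T$ otherwise.

\begin{remark}
For $\nu\ge3$, the proof of Theorem~\ref{thm:upper} gives $\Reg(T;\pi_{k,\tau})\le C(\tau+T/\tau)$ for every $\tau$. Hence any prescribed minimum episode length $T_{\min}$ is compatible with regret $\mathcal O(T_{\min}+\sqrt T)$.
\end{remark}

\begin{remark}
For $n=1$, both theorems hold with the same proofs when $\nu\le1$, that is, when $k\le m+2$.
\end{remark}

\section{Regret analysis}

Fix a schedule, and write $T_j=t_{j+1}-t_j$ and $K_j=G(\bar\theta_j)$. We compare the regret with
\begin{align*}
 \Dev&=\EXP\sum_{t=1}^T\|u_t-G(\theta)x_t\|^2,\\
 \Loss&=\EXP\sum_{j=1}^kT_j\|K_j-G(\theta)\|_F^2 .
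\end{align*}

\begin{lemma}\label{lem:loss}
For every $k$-sample schedule $\pi$ and $T\ge2$,
\[
 c\,\Dev-C\le\Reg(T;\pi)\le C\Dev,\qquad\Loss\le\Dev+C\log T .
\]
If the times $t_j$ are deterministic, then also $\Dev\le C\Loss+C$.
\end{lemma}

The proof is in Appendix~\ref{app:loss}.

\subsection{Preliminary results}

Let $\F_j$ be the information of the controller just before it draws $\bar\theta_j$. Samples and stopping decisions depend on $\theta$ only through the observed states, so the law of $\theta$ given $\F_j$ is $\mu_{t_j}$. For $U\in\reals^{d\times p}$ with orthonormal columns, the \emph{$U$-slice} through $\phi$ is
\[
 \Omega_1\cap\{\phi+U\Delta:\Delta\in\reals^{p\times n}\}.
\]

\begin{lemma}\label{lem:posterior}
Every schedule has the following properties.
\begin{enumerate}
\item Given $\F_j$, the pair $(\bar\theta_j,\theta)$ has law $\mu_{t_j}\otimes\mu_{t_j}$. For $j<k$, so does the pair $(\bar\theta_j,\bar\theta_{j+1})$.
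\item Let $U$ be $\F_j$-measurable, with orthonormal columns and $U^\top N_i=0$ for all $i<j$. Then the conditional density of $\mu_{t_j}$ on almost every $U$-slice lies between $c$ and $C$ times the uniform density.
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertion is the usual posterior sampling identity~\cite{russo}. Using it at $j+1$ gives, for bounded $f$ and $g$,
\[
 \EXP[f(\bar\theta_j)g(\bar\theta_{j+1})\mid\F_j]=\EXP[f(\bar\theta_j)g(\theta)\mid\F_j],
\]
which proves the second. For part 2), $U^\top z_t=0$ for $t<t_j$, so the likelihood in~\eqref{eq:posterior} is constant on each slice. The prior density is bounded above and away from zero on $\Omega_1$.
\end{proof}

In particular, $\bar\theta_1$ and $\bar\theta_2$ are independent, however much is learned between the two draws. Now put
\[
 r=\lceil d/n\rceil\ge2,\qquad s_j=\sigma([N_1,\dots,N_j]).
\]
Note that $\nu\ge1$ if and only if $k\ge r+1$.

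\begin{lemma}\label{lem:estimation}
Consider $\pi_{k,\tau}$ with $k\ge r+1$ and $(k-1)\tau\le T$.
\begin{enumerate}
\item If $\Omega_1$ is convex, then
\[
 \EXP\|\bar\theta_k-\theta\|_F^2\le C\,\EXP\bigl[(1+\tau s_{k-1}^2)^{-1}\bigr].
\]
\item For every $\Omega_1$,
\[
 \EXP\|\bar\theta_k-\theta\|_F^2\le C\tau^{-1}\bigl(\EXP\,s_{k-1}^{-5/2}\bigr)^{4/5}.
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:estimation}. The next lemma is the main step toward the upper bounds.

\begin{lemma}\label{lem:tail}
The following hold for all $\varepsilon>0$ and every schedule that draws the samples involved.
\begin{enumerate}
\item If $m\le n$, then $\PR(s_2\le\varepsilon)\le C\varepsilon^{n-m+1}$.
\item If $\Omega_1$ is a regular ball, then $\PR(s_r\le\varepsilon)\le C\varepsilon^{rn-d+1}$.
\item If $\Omega_1$ is a regular ball and $n\ge2$, then $\EXP\,s_{r+1}^{-2}\le C$.
\end{enumerate}
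\end{lemma}

The proof is in Appendix~\ref{app:tail}.

For the lower bounds, choose an interior point $\theta_\circ$ of $\Omega_1$ with a nonsingular state matrix. Let $\Ball(\rho)$ be the closed ball of radius $\rho$ about it. By Lemma~\ref{lem:regular}, we can fix $\rho$ so that $\Ball(\rho)\subset\Omega_1$ is regular. Put $\Ball=\Ball(\rho/2)$. Call a unit vector $v\in\reals^d$ \emph{admissible} if $v^\top N(\phi)=0$ for some $\phi\in\Ball$, and define
\[
 I_j=\min_{v\text{ admissible}}\ \sum_{t<t_j}(v^\top z_t)^2 .
\]

\begin{lemma}\label{lem:variance}
For every schedule and every $j\le k$,
\begin{align}
 \Loss&\ge c\,\EXP\Bigl[\frac{(t_j-1)\IND\{\theta\in\Ball\}}{1+I_j}\Bigr],\label{eq:early}\\
 \Loss&\ge c\,T\,\EXP\Bigl[\frac{\IND\{\theta\in\Ball\}}{1+I_k}\Bigr].\label{eq:all}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:variance}.

\subsection{Proof of Theorem~\ref{thm:upper}}

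Gains are bounded, so Lemma~\ref{lem:loss} always gives regret at most $CT$. This settles the cases $\nu\le0$ and $(k-1)\tau>T$. In the other cases, since $G$ is Lipschitz on $\Omega_1$, the same lemma gives
\begin{equation}\label{eq:balance}
 \Reg(T;\pi_{k,\tau})\le C\tau+CT\,\EXP\|\bar\theta_k-\theta\|_F^2 .
\end{equation}
We will use that $s_j$ is nondecreasing in $j$ for $j\ge r$.

In case (a), we have $r=2$ and $\nu\ge n-m+1\ge3$. Lemma~\ref{lem:tail}(1) gives $\EXP\,s_{k-1}^{-5/2}\le C$. By Lemma~\ref{lem:estimation}(2), the expectation in~\eqref{eq:balance} is at most $C/\tau$.

In cases (b) and (c), we use Lemma~\ref{lem:estimation}(1). Suppose first that $k=r+1$, which includes case (b). Parts 1) and 2) of Lemma~\ref{lem:tail} give $\PR(s_{k-1}\le\varepsilon)\le C\varepsilon^\nu$. Hence
\[
 \EXP\frac1{1+\tau s_{k-1}^2}\le\frac1{1+\tau}
 +C\int_0^1\frac{\tau\varepsilon^{\nu+1}}{(1+\tau\varepsilon^2)^2}\,d\varepsilon .
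\]
The right side is at most $C\tau^{-1/2}$ for $\nu=1$, at most $C\tau^{-1}\log(1+\tau)$ for $\nu=2$, and at most $C/\tau$ for $\nu\ge3$. If instead $k\ge r+2$, then $\nu\ge n+1\ge3$, and Lemma~\ref{lem:tail}(3) gives the bound $C/\tau$.

Substituting these bounds and $\tau=\lceil\psi_\nu(T)\rceil$ in~\eqref{eq:balance} proves the theorem.

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix any schedule. By Lemma~\ref{lem:loss}, it is enough to bound either $\Loss$ or $\Dev$ below by $c\,\psi_\nu(T)$.

\subsubsection{The case $\nu\le0$}
There is a unit vector orthogonal to the columns of $N_1,\dots,N_{k-1}$. Hence $I_k=0$ when $\bar\theta_1\in\Ball$; for $k=1$ this is trivial. Since $\theta$ and $\bar\theta_1$ are independent, \eqref{eq:all} gives $\Loss\ge cT\mu_1(\Ball)^2$.

\subsubsection{The case $\nu\ge3$}
Here we use the trade-off behind the lower bounds of~\cite{simchowitz,ziemann}. If $\theta\in\Ball$, a unit vector orthogonal to the columns of $N(\theta)$ is admissible, so $I_k\le\sum_t\|u_t-G(\theta)x_t\|^2$. By~\eqref{eq:all} and the Cauchy--Schwarz inequality,
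\[
 \Dev+C\log T\ge\Loss\ge cT\mu_1(\Ball)^2/(1+\Dev).
\]
Therefore $\Dev\ge c\sqrt T$ for large $T$.

\subsubsection{The cases $\nu=1$ and $\nu=2$}
Now $k=r+1$. Put $p=d-(r-1)n$, so that $1\le p\le n$ and $\nu=n-p+1$. Choose an $\F_r$-measurable $U\in\reals^{d\times p}$ with orthonormal columns and $U^\top N_i=0$ for $i<r$. Let
\[
 \zeta=\sigma(U^\top N_r),\qquad Z=\sum_{t<t_r}\|z_t\|^2 .
\]

\emph{Step 1: a small $\zeta$ limits the information, whatever the length of episode $r$.}
Suppose that $\bar\theta_r\in\Ball$ and $\zeta\le1/2$. Some unit vector $v'$ in the range of $U$ has $\|N_r^\top v'\|=\zeta$. Since $\sigma(N_r)\ge1$, projecting $v'$ onto $\ker N_r^\top$ moves it by at most $\zeta$. Normalizing the projection gives an admissible $v$. It satisfies $v^\top z_t=0$ in episode $r$, and $|v^\top z_t|\le2\zeta\|z_t\|$ for $t<t_r$. Thus
\begin{equation}\label{eq:step1}
 I_k\le4\zeta^2Z .
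\end{equation}

\emph{Step 2: small values of $\zeta$ are not too rare.}
Let $\Ball_0=\Ball(\rho_0)$, where $\rho_0\le\rho/4$ is so small that $N(\Ball_0)$ has Frobenius diameter at most $\rho/(8\kappa)$. We claim that there is a constant $\varepsilon_0\in(0,1/2]$ such that, on the event $\{\bar\theta_1\in\Ball_0\}$ and for $\varepsilon\le\varepsilon_0$,
\begin{equation}\label{eq:step2}
 \PR(\bar\theta_r\in\Ball,\ \zeta\le\varepsilon\mid\F_r)\ge c\,\varepsilon^\nu\mu_{t_r}(\Ball_0).
\end{equation}

Take a $U$-slice that contains a point $\phi\in\Ball_0$. For $\|\Delta\|_F\le\rho/4$, the point $\phi+U\Delta$ lies in $\Ball$. By~\eqref{eq:regular}, $F(\Delta)=U^\top N(\phi+U\Delta)$ is a bi-Lipschitz map from this ball of $\reals^{p\times n}$ into $\reals^{p\times n}$. By invariance of domain, its image contains the open ball of radius $\rho/(4\kappa)$ about $F(0)$. Moreover,
\[
 \|F(0)\|_F=\|U^\top(N(\phi)-N_1)\|_F\le\rho/(8\kappa).
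\]
So the image contains the open ball of radius $\rho/(8\kappa)$ about zero.

A matrix has $\sigma\le\varepsilon$ if its last row is within $\varepsilon$ of the span of its other $p-1$ rows. In the ball about zero, such matrices have volume at least $c\varepsilon^{n-p+1}$. Their preimage has volume at least $c\varepsilon^\nu$, because $F$ is Lipschitz. Slices have bounded volume, so by Lemma~\ref{lem:posterior}(2) the preimage has conditional probability at least $c\varepsilon^\nu$. The slices that meet $\Ball_0$ have total posterior mass at least $\mu_{t_r}(\Ball_0)$. This proves~\eqref{eq:step2}.

\emph{Step 3: the earlier episodes are often short.}
The event $\{\theta,\bar\theta_1\in\Ball_0\}$ has probability $p_0=\mu_1(\Ball_0)^2$, and $I_r=0$ on it. By~\eqref{eq:early} and Markov's inequality, there is a constant $C_1$ such that
\[
 \PR\bigl(\theta,\bar\theta_1\in\Ball_0,\ t_r-1>C_1(1+\Loss)\bigr)\le p_0/4 .
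\]
By~\eqref{eq:state} in Appendix~\ref{app:aux}, $\EXP\|z_t\|^2\le C$. Apply Markov's inequality to the sum of $\|z_t\|^2$ over $t\le\min\{T,C_1(1+\Loss)\}$. We obtain a constant $C_2\ge1$ such that, with $\lambda=C_2(1+\Loss)$, the event
\[
 \mathcal A=\{\bar\theta_1\in\Ball_0,\ Z\le\lambda\}\in\F_r
\]
satisfies $\PR(\mathcal A,\ \theta\in\Ball_0)\ge p_0/2$. By Jensen's inequality,
\begin{equation}\label{eq:step3}
 \EXP[\IND_{\mathcal A}\,\mu_{t_r}(\Ball_0)^2]\ge p_0^2/4 .
\end{equation}

\emph{Step 4: conclusion.}
Insert~\eqref{eq:step1} in~\eqref{eq:all}, and use that $\theta$ and $\bar\theta_r$ are independent given $\F_r$. Then~\eqref{eq:step2} and~\eqref{eq:step3} give
\begin{align*}
 \Loss&\ge cT\,\EXP\Bigl[\IND_{\mathcal A}\,\mu_{t_r}(\Ball_0)\,
 \frac{\IND\{\bar\theta_r\in\Ball,\ \zeta\le\varepsilon_0\}}{1+4\lambda\zeta^2}\Bigr]\\
 &\ge cT\int_0^{\varepsilon_0}\frac{\varepsilon^{\nu-1}}{1+4\lambda\varepsilon^2}\,d\varepsilon .
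\end{align*}
The integral is at least $c\lambda^{-1/2}$ for $\nu=1$, and at least $c\lambda^{-1}\log(1+\lambda)$ for $\nu=2$. Since $\lambda\ge\Loss$, we get $\lambda^{3/2}\ge cT$ in the first case and $\lambda^2\ge cT\log(1+\lambda)$ in the second. In both cases $\lambda\ge c\,\psi_\nu(T)$, and so $\Loss\ge c\,\psi_\nu(T)$ for large $T$.

\section{Discussion and Conclusion}

In the settings of Theorem~\ref{thm:upper}, both stopping criteria of TSDE can be dropped. A few episodes of equal length, followed by one final sample, are as good in order as any schedule with the same number of samples. The intermediate rates come from the event that the last exploratory gain adds almost nothing to the earlier ones in some direction. The controller can recognize this event, but only after the earlier episodes have ended, and prolonging the current episode does not repair it.

The result depends on the prior having a density. Consider instead a prior on two points, $\theta_\circ$ and a nearby $\phi=\theta_\circ+v\Delta$, where $v^\top N(\theta_\circ)=0$. Give $\phi$ mass $1/(2k)$. The two optimal gains differ by~\eqref{eq:regular}, and the posterior does not move as long as all samples equal $\theta_\circ$. With probability at least $1/(4k)$, the true parameter is $\phi$ and all $k$ samples equal $\theta_\circ$. The regret is then linear in $T$.

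Unlike TSDE, our schedule uses the horizon, and we have not tracked how the constants depend on the dimensions. Two cases remain open. The first is $n=1$ with $k\ge m+3$. The second is the upper bound on a general uncertainty set when $n\le m+1$, beyond case (b) of Theorem~\ref{thm:upper}.

\appendices

\section{Auxiliary results}\label{app:aux}

A product of consecutive closed loop matrices spans at most $k$ episodes. Assumption~\ref{ass:stable} therefore gives
\begin{equation}\label{eq:state}
 \|x_t\|\le\alpha^k\sum_{i<t}\delta^{t-1-i}\|w_i\| .
\end{equation}
Hence every moment of $x_t$ and $z_t$ is bounded uniformly in $t$. As in~\cite{gagrani}, it also follows that $\EXP\max_{t\le T+1}\|x_t\|^2\le C\log T$.

The next two facts are standard; see~\cite{sankar} for the first one in the square case.

\begin{lemma}\label{lem:gauss}
Let $M$ be a fixed $a\times b$ matrix, and let $\Gamma$ have independent $\mathcal N(0,1)$ entries. Then
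\[
 \PR(\sigma(M+\Gamma)\le\varepsilon)\le C\varepsilon^{|a-b|+1},
\]
where $C$ depends only on $a$ and $b$. In particular, $\EXP\,\sigma(M+\Gamma)^{-q}$ is bounded uniformly in $M$ for $0<q<|a-b|+1$.
\end{lemma}

\begin{proof}
Assume $a\le b$. If $\sigma\le\varepsilon$, some row is within $\sqrt a\,\varepsilon$ of the span of the others. Given the other rows, this distance is the norm of a Gaussian vector with identity covariance in dimension at least $b-a+1$. Such a vector has a bounded density.
\end{proof}

\begin{lemma}\label{lem:block}
Let $X$ have independent columns, and let $U$ be an orthonormal basis of the orthogonal complement of its range, assumed nonzero. If $\|X\|,\|X'\|\le C$, then
\[
 \sigma([X,X'])\ge c\,\sigma(X)\,\sigma(U^\top X').
\]
\end{lemma}

\begin{proof}
In a suitable orthonormal basis,
\[
 [X,X']=\begin{bmatrix}I&0\\0&U^\top X'\end{bmatrix}
 \begin{bmatrix}X_0&X_1\\0&I\end{bmatrix},
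\]
where $X_0$ is square, $\sigma(X_0)=\sigma(X)$ and $\|X_1\|\le C$. The second factor has an inverse of norm at most $C/\sigma(X)$. The first has least singular value $\min\{1,\sigma(U^\top X')\}\ge c\,\sigma(U^\top X')$.
\end{proof}

\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

On a small ball, the spectral radii of the matrices $A_\phi+B_\phi G(\phi')$ are uniformly below one, by continuity. On a compact set this implies Assumption~\ref{ass:stable}, by~\cite[Lemma~2]{gagrani}.

Evaluate the matrices in~\eqref{eq:riccati} at $\theta_\circ$. Since $A=(I+BR^{-1}B^\top S)L$, both $L$ and $Y$ are nonsingular. Differentiate~\eqref{eq:riccati} in a direction with $\dot A+\dot BG=0$, so that $\dot L=B\dot G$. In the second equation the terms with $\dot G$ cancel, leaving $\dot S=L^\top\dot SL$. Thus $\dot S=0$, and the first equation gives
\begin{equation}\label{eq:derivative}
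 \dot G=-H^{-1}\dot B^\top Y .
\end{equation}

Take $U$ and $\phi'$ as in Definition~\ref{def:regular}, for a ball of radius $\rho$. Let $V$ consist of the last $m$ rows of $U$. The first $n$ rows are then $-G(\phi')^\top V$, so $cI\preceq V^\top V\preceq I$ and
\[
 U^\top N(\phi)=V^\top\bigl(G(\phi)-G(\phi')\bigr).
\]
By~\eqref{eq:derivative} and smoothness, the derivative of this function in the direction $U\Delta$, at any point of the ball, is
\[
 -V^\top H^{-1}V\Delta Y+\mathcal O(\rho\|\Delta\|_F).
\]
The first term is a linear map of $\Delta$ that is bounded and has a bounded inverse, uniformly in $U$. For small $\rho$, integration along the segment from $\phi$ to $\phi+U\Delta$ gives~\eqref{eq:regular}.

\section{Proof of Lemma~\ref{lem:loss}}\label{app:loss}

Completing the square and telescoping give
\begin{multline*}
 \Reg(T;\pi)=\EXP\sum_{t=1}^T(u_t-Gx_t)^\top H(u_t-Gx_t)\\
 -\EXP[x_{T+1}^\top Sx_{T+1}],
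\end{multline*}
with $G,H,S$ evaluated at $\theta$. The last term is bounded by~\eqref{eq:state}, which proves the comparison with $\Dev$.

Let $D_j=K_j-G(\theta)$. Condition on $\theta$ and on everything known to the controller when it applies $u_t$. On the event $t_j\le t<t_{j+1}$, the conditional mean of $\|D_jx_{t+1}\|^2$ is at least $\|D_j\|_F^2$. Hence
\[
 \Loss\le\EXP\sum_{j=1}^k\sum_{t=t_j+1}^{t_{j+1}}\|D_jx_t\|^2
 \le\Dev+C\,\EXP\max_{t\le T+1}\|x_t\|^2 .
\]

For deterministic times and $t$ in episode $j$, Assumption~\ref{ass:stable} gives
\[
 \EXP[\|x_t\|^2\mid\theta,\F_j,\bar\theta_j]\le C+C\delta^{2(t-t_j)}\|x_{t_j}\|^2 .
\]
Multiply by $\|D_j\|_F^2$, which is bounded, and sum over $t$ and $j$. This gives $\Dev\le C\Loss+C$.

\section{Proof of Lemma~\ref{lem:estimation}}\label{app:estimation}

For $j<k$, let $X_j=\sum x_tx_t^\top$ and $\Xi_j=\sum x_tw_t^\top$, with sums over episode $j$. We have
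\[
 X_j\succeq\sum_{t=t_j}^{t_{j+1}-2}\bigl(w_tw_t^\top+\theta^\top z_tw_t^\top+w_tz_t^\top\theta\bigr).
\]
The right side is $(\tau-1)I$ plus a sum of martingale differences whose second moment is at most $C\tau$. By Chebyshev's inequality, the event
\[
 \mathcal G=\{X_j\succeq\tfrac\tau2I\text{ for all }j<k\}\in\F_k
\]
fails with probability at most $C/\tau$. Since $\Omega_1$ and $s_{k-1}$ are bounded, the contribution of its complement is absorbed in both claims.

Write $\Sigma=\Sigma_{t_k}$ and $s=s_{k-1}$. On $\mathcal G$, we have $\Sigma^{-1}\succeq\Sigma_1^{-1}+\frac\tau2\sum_{j<k}N_jN_j^\top$. Therefore
\begin{equation}\label{eq:Sigma}
 \|\Sigma\|\le\frac C{1+\tau s^2},\qquad\|\Sigma^{1/2}N_j\|^2\le\frac2\tau .
\end{equation}

For part 1), we use the Brascamp--Lieb inequality~\cite{brascamp} in the following form: conditioning a Gaussian law on a convex set does not increase the variance of any linear function. It gives $\EXP[\|\bar\theta_k-\theta\|_F^2\mid\F_k]\le2nd\|\Sigma\|$, and the claim follows from~\eqref{eq:Sigma}.

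For part 2), note that
\[
 \hat\theta_{t_k}-\theta=\Sigma\Bigl(\Sigma_1^{-1}(\hat\theta_1-\theta)+\sum_{j<k}N_j\Xi_j\Bigr).
\]
On $\mathcal G$, \eqref{eq:Sigma} bounds its norm by $CW/(s\sqrt\tau)$, where $W=1+\tau^{-1/2}\sum_{j<k}\|\Xi_j\|$. All moments of $W$ are bounded, by Burkholder's inequality and~\eqref{eq:state}. Given $\F_k$, the matrices $\hat\theta_{t_k}-\bar\theta_k$ and $\hat\theta_{t_k}-\theta$ have the same law. The triangle inequality and H\"older's inequality with exponents $5/4$ and $5$ finish the proof.

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

We say that a law is \emph{dominated} by another if it is at most $C$ times the other.

\subsection{Proof of part 1)}

The map $(A,B)\mapsto(Y,B)$ has a nonsingular derivative at every stabilizable parameter. Indeed, suppose that $\dot Y=0$ and $\dot B=0$. Then $\dot G=0$ by~\eqref{eq:riccati}. Differentiating
\[
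 S=Q+G^\top RG+Y^\top S^{-1}Y
\]
gives $\dot S=-L^\top\dot SL$. As $L$ is stable, $\dot S=0$. Hence $\dot L=0$ and $\dot A=0$.

By compactness, $\Omega_1$ is covered by finitely many open sets on which this map is injective and has Jacobian bounded away from zero. Under the prior, $(Y,B)$ therefore has a bounded density with compact support. Its law is thus dominated by the standard Gaussian law.

By Lemma~\ref{lem:posterior}(1), $\bar\theta_1$ and $\bar\theta_2$ are independent draws from the prior. Let $(Y_i,B_i)$ be their images. By~\eqref{eq:riccati},
\[
 R(K_2-K_1)=[B_1^\top,-B_2^\top]\begin{bmatrix}Y_1\\Y_2\end{bmatrix}.
\]
The law of this matrix is dominated by that of $\Gamma_1\Gamma_2$, a product of independent standard Gaussian matrices of sizes $m\times2n$ and $2n\times n$. This product has the law of $(\Gamma_1\Gamma_1^\top)^{1/2}\Gamma$, where $\Gamma$ is an independent standard Gaussian $m\times n$ matrix. Put $q=n-m+1$. Since $q<2n-m+1$, two applications of Lemma~\ref{lem:gauss} give
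\[
 \PR(\sigma(K_2-K_1)\le\varepsilon)\le C\varepsilon^q\,\EXP\,\sigma(\Gamma_1)^{-q}\le C\varepsilon^q .
\]
Finally, block row and column operations with bounded inverses reduce $[N_1,N_2]$ to $\operatorname{diag}(I,K_2-K_1)$. So $s_2\ge c\,\sigma(K_2-K_1)$.

\subsection{Estimates on a regular ball}

For $1\le j\le r$, put $d_j=d-(j-1)n$, so that $1\le d_r\le n$. Let $U_j$ be an $\F_j$-measurable orthonormal basis of the orthogonal complement of the columns of $N_1,\dots,N_{j-1}$. It has $d_j$ columns almost surely, by induction from the domination in~(i) below.

Each $U_j$-slice is a ball of dimension $nd_j$. Near the boundary of $\Omega_1$ these balls are small, so we keep track of their radii. Let $\ell_j(\phi)$ be the radius of the slice through $\phi$, and for $a\ge0$ put
\[
 h_j(a)=\EXP[\ell_j(\theta)^{-a}\mid\F_j].
\]
By Jensen's inequality, $h_j(a)h_j(a')\le h_j(a+a')$.

\emph{(i) One sample.}
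Let $2\le j\le r$, so that $U_j^\top N_1=0$. Condition on $\F_j$ and on the slice that contains $\bar\theta_j$, and let $\ell$ be its radius. By Lemma~\ref{lem:posterior}(2) and~\eqref{eq:regular}, the matrix $U_j^\top N_j$ has density at most $C\ell^{-nd_j}$. It also lies within $\kappa\ell$ of a matrix $M$ that is determined by the conditioning. Hence its conditional law is dominated by that of $M+\ell\Gamma$, with $\Gamma$ standard Gaussian.

For $2\le j<r$, put $b_j=\sigma(U_j^\top N_j)$. Lemma~\ref{lem:gauss} gives
\begin{equation}\label{eq:one}
 \EXP[b_j^{-q}\mid\F_j]\le Ch_j(q),\qquad0<q<d_{j+1}+1 .
\end{equation}

\emph{(ii) Two consecutive samples.}
Let $j\in\{r-1,r\}$ with $j\ge2$, so that $d_j\le2n$. Put
\[
 \zeta_j=\sigma(U_j^\top[N_j,N_{j+1}]),\qquad e_j=2n-d_j+1 .
\]
By Lemma~\ref{lem:posterior}(1), both samples are independent draws from $\mu_{t_j}$ given $\F_j$. So (i) applies to each of them with the same $U_j$. Condition on their two slices, with radii $\ell$ and $\ell'$. The dominating Gaussian matrix can be written as $\min(\ell,\ell')\Gamma$ plus an independent shift. Lemma~\ref{lem:gauss} and the bound $\min(\ell,\ell')^{-q}\le\ell^{-q}+\ell'^{-q}$ now give
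\begin{align}
 \PR(\zeta_j\le\varepsilon\mid\F_j)&\le C\varepsilon^{e_j}h_j(e_j),\label{eq:pairtail}\\
 \EXP[\zeta_j^{-q}\mid\F_j]&\le Ch_j(q),\qquad0<q<e_j .\label{eq:pairmoment}
\end{align}

\emph{(iii) Successive radii.}
Let $1\le j<r$. Condition on $\F_j$, on $\bar\theta_j$ and on the $U_j$-slice through $\theta$. The matrix $U_{j+1}$ is then fixed up to a change of basis. By Lemma~\ref{lem:posterior}, the law of $\theta$ is dominated by the uniform law on the slice. Under that uniform law,
\[
 \ell_{j+1}(\theta)/\ell_j(\theta)=(1-\|\omega\|^2)^{1/2},
\]
where $\omega$ has density proportional to $(1-\|\omega\|^2)^{nd_{j+1}/2}$ on the unit ball of $\reals^{n^2}$. Consequently, for $0\le a<nd_{j+1}+2$,
\begin{equation}\label{eq:radius}
 \EXP[h_{j+1}(a)\mid\F_j,\bar\theta_j]\le Ch_j(a).
\end{equation}

\emph{(iv) The earlier samples.}
Let $2\le j\le r$, $0<q\le n$ and $0\le a<nd_j+2$. If $j\ge3$, assume also that $q<d_j+1$. We claim that
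\begin{equation}\label{eq:induction}
 \EXP[s_{j-1}^{-q}h_j(a)]\le C .
\end{equation}
For $j=2$ this follows from~\eqref{eq:radius}, because $s_1\ge1$ and $h_1(a)$ is a constant. To pass from $j$ to $j+1$, note that $s_j\ge c\,s_{j-1}b_j$ by Lemma~\ref{lem:block}. By~\eqref{eq:radius} and then~\eqref{eq:one},
\begin{align*}
 \EXP[s_j^{-q}h_{j+1}(a)]&\le C\,\EXP[s_{j-1}^{-q}b_j^{-q}h_j(a)]\\
 &\le C\,\EXP[s_{j-1}^{-q}h_j(a+q)] .
\end{align*}
The induction hypothesis applies, since $a+q<nd_{j+1}+2+n^2=nd_j+2$ and $q<d_{j+1}+1\le d_j+1$.

\subsection{Proof of part 2)}

If $r=2$, this is part 1). Otherwise, take $j=r-1$ and $q=e_j$. Then $q=rn-d+1\le n<d_j$. By Lemma~\ref{lem:block}, $s_r\ge c\,s_{j-1}\zeta_j$. Therefore~\eqref{eq:pairtail} and~\eqref{eq:induction} give
\[
 \PR(s_r\le\varepsilon)\le C\varepsilon^q\,\EXP[s_{j-1}^{-q}h_j(q)]\le C\varepsilon^q .
\]

\subsection{Proof of part 3)}

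If $d_r\le n-2$, the exponent in part 2) is at least three. The claim then follows from $s_{r+1}\ge s_r$.

Next, suppose that $d_r\ge2$ or $r=2$. We have $s_{r+1}\ge c\,s_{r-1}\zeta_r$ and $e_r\ge n+1\ge3$. By~\eqref{eq:pairmoment} and~\eqref{eq:induction},
\[
 \EXP\,s_{r+1}^{-2}\le C\,\EXP[s_{r-1}^{-2}h_r(2)]\le C .
\]

The remaining case is $n=2$, $d_r=1$ and $r\ge3$. Put $j=r-1$, so that $d_j=3$. Define the $3\times2$ matrices $M_i=U_j^\top N_{j+i-1}$ for $i=1,2,3$, and let $y=\sigma([M_1,M_2,M_3])$. Let $V$ be an orthonormal basis of the plane orthogonal to the longer column of $M_1$, and put $\xi=\sigma(V^\top M_2)$. Lemma~\ref{lem:block} gives
\[
 s_{r+1}\ge c\,s_{j-1}y,\qquad y\ge c\,b_j\zeta_r,\qquad y\ge c\|M_1\|\xi .
\]
Neither bound on $y$ suffices alone, so we interpolate:
\begin{align}
 y^{-2}&=\bigl(b_j^{6/5}y^{-3}\bigr)^{5/9}\bigl(b_j^{-3/2}y^{-3/4}\bigr)^{4/9}\notag\\
 &\le C\,b_j^{-9/5}\zeta_r^{-3}+C\,b_j^{-3/2}\|M_1\|^{-3/4}\xi^{-3/4}.\label{eq:interpolate}
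\end{align}

For the first term, apply in turn~\eqref{eq:pairmoment} with $3<e_r=4$, then~\eqref{eq:radius} with $3<nd_r+2=4$, and then~\eqref{eq:one} with $9/5<2$. Its mean given $\F_j$ is at most $Ch_j(24/5)$.

For the second term, $\bar\theta_{j+1}$ has law $\mu_{t_j}$ given $\F_j$ and $\bar\theta_j$. By (i) and Lemma~\ref{lem:gauss} for $2\times2$ matrices,
\[
 \EXP[\xi^{-3/4}\mid\F_j,\bar\theta_j]\le Ch_j(3/4).
\]
Now condition on $\F_j$ and on the slice of $\bar\theta_j$, with radius $\ell$. By (i), $\ell/b_j$ has bounded moments of every order below $2$, and $\ell/\|M_1\|$ has bounded moments of every order below $6$. H\"older's inequality with exponents $5/4$ and $5$ bounds the conditional mean of $b_j^{-3/2}\|M_1\|^{-3/4}$ by $C\ell^{-9/4}$. So the second term of~\eqref{eq:interpolate} has mean at most $Ch_j(3)$ given $\F_j$.

Altogether,
\[
 \EXP\,s_{r+1}^{-2}\le C\,\EXP\bigl[s_{j-1}^{-2}\bigl(h_j(24/5)+h_j(3)\bigr)\bigr].
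\]
This is bounded by~\eqref{eq:induction}, since $24/5<nd_j+2=8$ and $2<d_j+1$.

\section{Proof of Lemma~\ref{lem:variance}}\label{app:variance}

Condition on $\F_j$. Let $f$ be the density of $\mu_{t_j}$, and let $v$ attain $I_j$. Fix a unit vector $e\in\reals^n$, and put
\[
 \eta=\tfrac\rho2(1+I_j)^{-1/2},\qquad D=\eta\,ve^\top .
\]
For $\phi\in\Ball$, both points $\phi\pm D$ lie in $\Ball(\rho)\subset\Omega_1$. Since $\log f$ is quadratic on $\Omega_1$,
\[
 \frac{f(\phi+D)f(\phi-D)}{f(\phi)^2}=\exp\bigl(-\eta^2v^\top\Sigma_{t_j}^{-1}v\bigr)\ge c .
\]
So $f(\phi\pm D)\ge cf(\phi)$ for at least one sign. For both signs, \eqref{eq:regular} gives $\|G(\phi\pm D)-G(\phi)\|_F\ge\eta/\kappa$.

For any matrix $K$, put $g(\phi)=f(\phi)\|G(\phi)-K\|_F^2$. By the triangle inequality,
\[
 g(\phi-D)+g(\phi)+g(\phi+D)\ge c\,\eta^2f(\phi).
\]
Integration over $\Ball$ gives, for every $K$,
\begin{equation}\label{eq:variance}
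 \int\|G(\phi)-K\|_F^2\,\mu_{t_j}(d\phi)\ge\frac{c\,\mu_{t_j}(\Ball)}{1+I_j}.
\end{equation}

For $i<j$, both $T_i$ and $K_i$ are $\F_j$-measurable, and these lengths sum to $t_j-1$. Applying~\eqref{eq:variance} to each $K_i$ proves~\eqref{eq:early}. When $j=k$, the length $T_k=T+1-t_k$ is also $\F_k$-measurable, and $K_k$ is independent of $\theta$ given $\F_k$. So~\eqref{eq:variance} applies to all $k$ episodes, which proves~\eqref{eq:all}.

\begin{thebibliography}{99}

\bibitem{gagrani}
M.~Gagrani, S.~Sudhakara, A.~Mahajan, A.~Nayyar, and Y.~Ouyang, ``A modified Thompson sampling-based learning algorithm for unknown linear systems,'' arXiv:2108.08502, 2021.

\bibitem{ouyang}
Y.~Ouyang, M.~Gagrani, and R.~Jain, ``Posterior sampling-based reinforcement learning for control of unknown linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~8, pp.~3600--3607, 2020.

\bibitem{abbasi}
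Y.~Abbasi-Yadkori and C.~Szepesv\'ari, ``Regret bounds for the adaptive control of linear quadratic systems,'' in \emph{Conference on Learning Theory}, 2011.

\bibitem{bartos}
M.~Bartos, B.~D. Lee, L.~Treven, A.~Krause, F.~D\"orfler, and M.~N. Zeilinger, ``Optimistic online LQR via intrinsic rewards,'' arXiv:2603.28938, 2026.

\bibitem{mania}
H.~Mania, S.~Tu, and B.~Recht, ``Certainty equivalence is efficient for linear quadratic control,'' in \emph{Neural Information Processing Systems}, 2019.

\bibitem{simchowitz}
M.~Simchowitz and D.~J. Foster, ``Naive exploration is optimal for online LQR,'' in \emph{International Conference on Machine Learning}, 2020.

\bibitem{wang}
F.~Wang and L.~Janson, ``Rate-matching the regret lower-bound in the linear quadratic regulator with unknown dynamics,'' arXiv:2202.05799, 2022.

\bibitem{abeille}
M.~Abeille and A.~Lazaric, ``Improved regret bounds for Thompson sampling in linear quadratic control problems,'' in \emph{International Conference on Machine Learning}, 2018.

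\bibitem{kargin}
T.~Kargin, S.~Lale, K.~Azizzadenesheli, A.~Anandkumar, and B.~Hassibi, ``Thompson sampling achieves $\tilde O(\sqrt T)$ regret in linear quadratic control,'' in \emph{Conference on Learning Theory}, 2022.

\bibitem{faradonbeh}
M.~K.~S. Faradonbeh, A.~Tewari, and G.~Michailidis, ``On adaptive linear--quadratic regulators,'' \emph{Automatica}, vol.~117, p.~108982, 2020.

\bibitem{ziemann}
I.~Ziemann and H.~Sandberg, ``Regret lower bounds for learning linear quadratic Gaussian systems,'' arXiv:2201.01680, 2022.

\bibitem{liu}
Z.~Liu, ``Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR,'' arXiv:2609.37063, 2026.

\bibitem{kalkanli}
C.~Kalkanli and A.~\"Ozg\"ur, ``Batched Thompson sampling,'' in \emph{Neural Information Processing Systems}, 2021.

\bibitem{gao}
Z.~Gao, Y.~Han, Z.~Ren, and Z.~Zhou, ``Batched multi-armed bandits problem,'' in \emph{Neural Information Processing Systems}, 2019.

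\bibitem{soderstrom}
T.~S\"oderstr\"om, L.~Ljung, and I.~Gustavsson, ``Identifiability conditions for linear multivariable systems operating under feedback,'' \emph{IEEE Trans. Autom. Control}, vol.~21, no.~6, 1976.

\bibitem{stabilization}
M.~K.~S. Faradonbeh, A.~Tewari, and G.~Michailidis, ``Finite-time adaptive stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~8, 2019.

\bibitem{polderman}
J.~W. Polderman, ``On the necessity of identifying the true parameter in adaptive LQ control,'' \emph{Systems \& Control Letters}, vol.~8, 1986.

\bibitem{russo}
D.~Russo and B.~Van~Roy, ``Learning to optimize via posterior sampling,'' \emph{Mathematics of Operations Research}, vol.~39, no.~4, 2014.

\bibitem{sankar}
A.~Sankar, D.~A. Spielman, and S.-H. Teng, ``Smoothed analysis of the condition numbers and growth factors of matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~28, no.~2, 2006.

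\bibitem{brascamp}
H.~J. Brascamp and E.~H. Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' \emph{J. Funct. Anal.}, vol.~22, no.~4, 1976.

\end{thebibliography}
\end{document}
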